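\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\VC}{\textsc{vc}}
\DeclareMathOperator{\Lip}{Lip}

\title{Metric covering dimension of VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cubical complex of an extremal concept class of VC dimension $d$ has covering dimension $d$, and this is why finite extremal classes can be learned with lists of size $d+1$. We prove a metric form of this fact that holds for every concept class and at every scale. Given $N$ concepts of VC dimension $d$, a measure on the domain and a radius $r$, the concepts can be colored with $d+1$ colors so that every monochromatic $r$-connected set has diameter at most $rN^{o(1)}$. General metric spaces require a factor of about $N^{1/(d+1)}$.

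It follows that when the marginal distribution is known, or an unlabeled sample is shared, every class of VC dimension $d$ is list replicable with the optimal list size $d+1$ from $\eps^{-1-o(1)}$ examples. Arguments based on packing numbers cannot go below $\eps^{-(d+1)}$. It also follows that every class of VC dimension $d$ on $n$ points embeds with distortion $n^{o(1)}$ into an extremal class of VC dimension at most $d+1$. Some loss over the PAC rate $1/\eps$ is necessary, even for extremal classes of VC dimension two.
\end{abstract}

\tableofcontents

\section{Introduction}

The VC dimension is defined combinatorially, yet it sometimes behaves like the dimension of a space. Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHH25} made this precise for finite extremal classes. They retracted the space of realizable distributions onto the cubical complex of the class, whose covering dimension is the VC dimension $d$, and obtained a learner whose output lies in a list of $d+1$ hypotheses. They asked whether the VC dimension bounds their covering dimension for all finite classes, and related this to the problem of embedding arbitrary classes into extremal ones.

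Their argument needs the cubical complex, which for a general class may be a set of isolated points. It also gives no explicit sample bound, since a topological cover does not say how much estimation error it tolerates. We address both points by fixing a measure $\mu$ on the domain and studying the class under the distance
\[
\rho_\mu(a,b)=\mu\{x: a(x)\neq b(x)\}.
\]
We look for a partition of the class in which every ball of radius $r$ meets at most $d+1$ parts, and the parts are not much larger than $r$. The number of parts met is a list size, the radius is the error of an ordinary learner, and the size of the parts is the error after rounding.

Our main theorem (Theorem~\ref{thm:main}) gives such a partition for any $N$ concepts of VC dimension $d$, any $\mu$ and any $r$, with parts of diameter
\begin{equation}\label{eq:intro}
r\cdot N^{o(1)}.
\end{equation}
Thus every VC class is $d$-dimensional at all scales, up to a subpolynomial factor. For learning, this means that the optimal list size and the optimal exponent of $1/\eps$ can be achieved together.

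\subsection{Preliminaries and definitions}

\subsubsection{Concept classes and extremal classes}

A concept class is a set $\cC\subseteq\{\pm1\}^\cX$. It \emph{shatters} $S\subseteq\cX$ if its restrictions to $S$ include all labelings of $S$, and $\VC(\cC)$ is the largest size of a shattered set. The class is \emph{extremal} if each shattered set $S$ is shattered by a subclass whose members all agree outside $S$. Given a measure $\mu$ on $\cX$, we assume that concepts and hypotheses are measurable and that $\rho_\mu$ is finite on $\cC$. Distinct concepts may be at distance zero.

\subsubsection{List replicability under a fixed marginal}

List replicability is due to Chase, Moran and Yehudayoff~\cite{CMY23} and to Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV23}. We use it in the fixed-distribution model of Benedek and Itai~\cite{BI91}.

\begin{definition}
Let $\mu$ be a probability measure on $\cX$. An \emph{$(\eps,\delta,L)$-learner for $\cC$ under $\mu$} is a possibly randomized rule with the following property. For each $c\in\cC$ there is a list of at most $L$ hypotheses, all within distance $\eps$ of $c$, such that on $n$ independent examples $(x,c(x))$ with $x\sim\mu$, the rule outputs a member of the list with probability at least $1-\delta$.
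\end{definition}

Some information about the marginal is needed if all VC classes are to be covered. Without it, a bounded list size forces the Littlestone dimension to be finite~\cite{ABL22,CMY23}, which excludes thresholds on the line.

\subsubsection{Metric dimension theory}

An \emph{$r$-chain} is a finite sequence of points in which consecutive points are at distance at most $r$.

\begin{definition}
A subset $Y$ of a pseudometric space is \emph{$(k,r,D)$-colorable} if it can be colored with $k$ colors so that the endpoints of every monochromatic $r$-chain in $Y$ are at distance at most $D$.
\end{definition}

The classes of points joined by monochromatic $r$-chains are the \emph{clusters} of the coloring. They have diameter at most $D$, and a set of diameter at most $r$ meets at most $k$ of them. Colorability is preserved by passing to a subset, decreasing $r$ or increasing $D$.

A space has \emph{asymptotic dimension} at most $d$ if for every $r$ it is $(d+1,r,D)$-colorable for some $D$. It has \emph{Nagata dimension} at most $d$ if one can take $D=O(r)$; see~\cite{LS05}. Both are metric versions of the Lebesgue covering dimension.

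\subsection{Main contributions}

Throughout, $d\ge1$ is fixed. All $o(1)$ terms are uniform over the class and the measure.

\begin{atheorem}[Main theorem]\label{thm:main}
There is a constant $C_d$ with the following property. Let $\cC$ be a class of at most $N$ concepts, where $N\ge3$, with $\VC(\cC)\le d$, and let $\mu$ be any measure. Then for every $r>0$, the space $(\cC,\rho_\mu)$ is $(d+1,r,\Lambda_d(N)\,r)$-colorable, where
\[
\Lambda_d(N)=\exp\!\big(C_d(\ln N)^{1-8^{-d}}\big)=N^{o(1)}.
\]
\end{atheorem}

The number of colors is optimal. The grid $\{0,\dots,K\}^d$ with the $\ell_1$ distance is a class of VC dimension $d$, and with $d$ colors it needs a factor $\Omega(N^{1/d})$.

Two earlier results are closest to Theorem~\ref{thm:main}. Linial and Saks~\cite{LS93} showed that every $N$-point space has such colorings with the factor $O(N^{1/(d+1)}\log N)$, which is nearly tight for the grid of dimension $d+1$. Wright~\cite{Wri12} proved that a $d$-dimensional CAT(0) cube complex has asymptotic dimension at most $d$. The vertex sets of these complexes are median classes, a special family of extremal classes. Theorem~\ref{thm:main} assumes nothing beyond the VC dimension.

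\begin{proof}[Proof overview of Theorem~\ref{thm:main}]
A domain point $x$ defines a \emph{wall}, consisting of the concepts near which both labels of $x$ occur. A wall has smaller VC dimension than the class, provided each concept may abstain on a set of small measure. By induction, a wall can be colored with $d$ colors. We cut the class along the walls of a sparse random sample, use $d$ colors on the union of these walls, and use the last color on the cells that remain.

The obstacle is that a small ball can meet arbitrarily many sampled walls, as happens in a tree of large degree. We therefore push each wall a short distance into the side that is locally in the minority. A point is on the minority side of only a few sampled walls. By choosing the pushing distances from a long sequence of separated scales, we keep the union of the walls $d$-colorable and make sure that it still separates the cells.
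\end{proof}

Our first application is to learning.

\begin{atheorem}\label{thm:learn}
Let $\cC$ be a class of VC dimension at most $d$, possibly infinite, and let $\mu$ be a probability measure.
\begin{enumerate}
\item[(i)] For every $0<r<1/2$ there is a map $\varphi$ from hypotheses to $\cC$ such that, for each $c\in\cC$, the hypotheses within distance $r$ of $c$ are mapped to at most $d+1$ concepts, all within distance $r^{1-o(1)}$ of $c$.
\item[(ii)] There is a proper $(\eps,\delta,d+1)$-learner for $\cC$ under $\mu$ that uses $\eps^{-1-o(1)}\log(2/\delta)$ examples.
\item[(iii)] Under the usual measurability assumptions of VC theory, knowledge of $\mu$ can be replaced by a shared unlabeled sample $U$ of size $\eps^{-1-o(1)}\log(2/\delta)$. That is, with probability at least $1-\delta$, a rule built from $\cC$ and $U$ alone is a learner as in (ii).
\end{enumerate}
\end{atheorem}

Part (i) uses no data. It can therefore be applied after any method that approximates the target, including methods based on queries or on noisy examples.

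For comparison, Haussler's packing bound~\cite{Hau95} and the decomposition of~\cite{LS93} give list size $d+1$ with $\eps^{-(d+1)-o(1)}$ examples. This is a quantitative form of the classical fact that covering numbers bound topological dimension~\cite{HW41}. Our contribution is to lower the exponent from $d+1$ to $1$, the exponent of ordinary PAC learning. Remark~\ref{rem:grid} shows that packing numbers alone cannot lower it at all, and that the list size $d+1$ is optimal in the worst case. The sample cost of optimal lists has been determined, up to logarithmic factors, for estimating the biases of $d$ coins~\cite{DPVV23,CBPV26}, where the space to be rounded is a cube.

Our second application concerns extremal completions~\cite{MW16}. An extremal class that \emph{contains} a given class may need exponentially larger VC dimension~\cite{CCH24}. To reproduce distances up to a subpolynomial factor, one additional dimension is enough.

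\begin{atheorem}\label{thm:embed}
Let $\cC$ be a class of VC dimension at most $d$ on $n$ points, with the Hamming distance $\rho$. There are a finite extremal class $\cE$ with $\VC(\cE)\le d+1$, a measure $\nu$ on its domain, and a map $F\colon\cC\to\cE$ such that
\[
\rho(a,b)\le\rho_\nu(F(a),F(b))\le n^{o(1)}\rho(a,b)\qquad\text{for all }a,b\in\cC.
\]
\end{atheorem}

Read in the contrapositive, Theorem~\ref{thm:main} finds shattered sets for topological reasons. The following statement places no bound on the size of the domain, so the Sauer--Shelah lemma says nothing about it.

\begin{corollary}\label{cor:shatter}
Let $F\colon\{0,\dots,K\}^{d+1}\to\{\pm1\}^\cX$ and $r>0$. Suppose that grid points at $\ell_\infty$ distance $1$ have images at Hamming distance at most $r$, and that grid points on opposite faces have images at distance greater than $r\Lambda_d((K+1)^{d+1})=rK^{o(1)}$. Then the image of $F$ shatters $d+1$ points.
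\end{corollary}

\begin{proof}
Otherwise, color the image by Theorem~\ref{thm:main} and label each grid point by the cluster of its image. No label occurs on opposite faces. By Lebesgue's theorem (Theorem~\ref{thm:lebesgue}), a set of diameter at most $r$ meets $d+2$ clusters, which is impossible.
\end{proof}

Finally, the factor in~\eqref{eq:intro} cannot be a constant, whatever fixed number of colors is allowed.

\begin{atheorem}\label{thm:lower}
There are an extremal class $\cE$ of VC dimension $2$ on a countable domain and a probability measure $\mu$ with the following properties.
\begin{enumerate}
\item[(i)] For every $L$ there are arbitrarily small $\eps$ such that every $(\eps,\frac1{2L+2},L)$-learner for $\cE$ under $\mu$ uses $\Omega\big(\log^*(1/\eps)/(L^3\eps)\big)$ examples.
\item[(ii)] Under the Hamming distance, $\cE$ has infinite asymptotic dimension.
\end{enumerate}
\end{atheorem}

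In particular, Wright's theorem does not extend from median classes to extremal classes.

\subsection{Concluding remarks}

Our results concern one measure at a time. They do not bound the distribution-free simplicial covering dimension of~\cite{BHH25}. They also leave a wide gap in the lower-order factor.

\begin{question}
What is the best factor in Theorem~\ref{thm:main} for $d\ge2$? Lemma~\ref{lem:paths} shows that it is $\Omega_d(\log^*N)$. Is it at most polylogarithmic in $N$?
\end{question}

The dependence on $d$ in our proof is poor, and Theorem~\ref{thm:learn} improves on the packing argument only when $\eps$ is very small in terms of $d$.

\begin{question}
Under a known marginal, do $\mathrm{poly}(d/\eps)\log(2/\delta)$ examples suffice for list size $d+1$?
\end{question}

\subsection{Paper organization}

Section~\ref{sec:background} states the results we quote, and Section~\ref{sec:toolkit} proves two union lemmas. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Sections~\ref{sec:learn} and~\ref{sec:embed} derive Theorems~\ref{thm:learn} and~\ref{thm:embed}, and Section~\ref{sec:lower} contains the lower bounds.

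\section{Background}\label{sec:background}

\paragraph{Notation.} We write $\rho$ for $\rho_\mu$ when the measure is clear. For a set $Z$ we put $\rho(a,Z)=\inf_{b\in Z}\rho(a,b)$, which is $\infty$ if $Z$ is empty. Balls and neighborhoods are closed. The set on which $a$ and $b$ disagree is $\{a\ne b\}$.

\begin{theorem}[Haussler~\cite{Hau95}]\label{thm:haussler}
Let $\mu$ be a probability measure, $\VC(\cC)\le d$ and $0<r\le1$. A subset of $\cC$ with pairwise distances greater than $r$ has at most $N(r)=e(d+1)(2e/r)^d$ elements.
\end{theorem}

The next statement is the relative deviation inequality of Vapnik and Chervonenkis, applied to the sets $\{a\ne b\}$; see~\cite[Section~5.1]{BBL05}. We use it only in Theorem~\ref{thm:learn}(iii).

\begin{theorem}\label{thm:relative}
Let $\VC(\cC)\le d$ and $0<r<1/2$. Let $\rho_U$ be the empirical distance on a sample $U\sim\mu^n$, where $n\ge C(d\log(1/r)+\log(2/\delta))/r$ for a suitable absolute constant $C$. With probability at least $1-\delta$, both $\rho_U\le2\rho_\mu+r$ and $\rho_\mu\le2\rho_U+r$ hold on $\cC\times\cC$.
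\end{theorem}

\begin{theorem}[Lebesgue; {\cite[Theorem IV 2]{HW41}}]\label{thm:lebesgue}
Label the points of $\{0,\dots,K\}^k$ so that no label occurs on two opposite faces. Then there are $k+1$ points with distinct labels and pairwise $\ell_\infty$ distance $1$.
\end{theorem}

This is the usual statement for closed covers of $[0,K]^k$, applied to the unit cubes centered at the grid points and grouped by label.

\begin{theorem}[Erd\H{o}s~\cite{Erd59}]\label{thm:erdos}
For all $g,\chi\ge3$ there is a graph on $(g\chi)^{O(g)}$ vertices with girth greater than $g$ and chromatic number greater than $\chi$.
\end{theorem}

\section{Dimension theory toolkit}\label{sec:toolkit}

The first lemma is a quantitative form of the union theorem of Bell and Dranishnikov~\cite{BD01}. Sets colored at well-separated scales can share their colors.

\begin{lemma}\label{lem:union}
Let $\Lambda\ge1$, and let $r_1,\dots,r_q>0$ satisfy $r_{i+1}\ge5\Lambda r_i$. If each $Y_i$ is $(k,r_i,\Lambda r_i)$-colorable, then $Y_1\cup\dots\cup Y_q$ is $(k,r_1,3\Lambda r_q)$-colorable.
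\end{lemma}

\begin{proof}
We may assume that the sets are disjoint. The case $q=1$ is clear. For $q>1$, color $Y=Y_1\cup\dots\cup Y_{q-1}$ by induction, with diameter bound $D=3\Lambda r_{q-1}$, and keep the given coloring of $Y_q$. Note that $D+2r_1\le r_q$.

Consider a monochromatic $r_1$-chain. Each maximal run of its points in $Y$ has diameter at most $D$, so we may assume that the chain meets $Y_q$. Its points in $Y_q$ form an $r_q$-chain and hence have diameter at most $\Lambda r_q$. Every other point is within $D+r_1$ of one of them. The whole chain has diameter at most $\Lambda r_q+2r_q\le3\Lambda r_q$.
\end{proof}

The second lemma allows any number of sets, provided only a few are close to each point.

\begin{lemma}\label{lem:local}
Let $K\ge1$, $t>0$, and let $m$ be a positive integer. Let $Z=\bigcup_{x\in I}Z_x$ be a finite union in which each $Z_x$ is $(k,r,Kr)$-colorable for all $r\ge t$. Suppose that $W\ge m(5K)^mt$, and that each $a\in Z$ satisfies $\rho(a,Z_x)\le W$ for at most $m$ indices $x$. Then $Z$ is $(k,t,(5K)^mt)$-colorable.
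\end{lemma}

\begin{proof}
Order $I$ linearly, and let $x(a)$ be the first index with $a\in Z_{x(a)}$. Put $w=W/m$ and
\[
n_i(a)=\big|\{y<x(a):\rho(a,Z_y)\le iw\}\big|\qquad(0\le i\le m).
\]
Since $n_m(a)\le m-1$, there is a least $i=i(a)\in\{0,\dots,m-1\}$ with $n_{i+1}(a)\le i$. Minimality gives $n_i(a)\ge i$.

Suppose that $i(a)=i(b)=i$ and $\rho(a,b)\le w$. If $x(b)<x(a)$, then $n_{i+1}(a)$ counts $x(b)$ and all the indices counted by $n_i(b)$. This gives $n_{i+1}(a)\ge i+1$, a contradiction. By symmetry, $x(a)=x(b)$.

Thus $x(\cdot)$ is constant along $w$-chains in $Y_i=\{a:i(a)=i\}$. Giving each $a$ its color in $Z_{x(a)}$ shows that $Y_i$ is $(k,r,Kr)$-colorable for $t\le r\le w$. Apply Lemma~\ref{lem:union} to $Y_0,\dots,Y_{m-1}$ at the scales $(5K)^it$.
\end{proof}

\section{Theorem~\ref{thm:main}: Metric covering dimension of VC classes}\label{sec:main}

Fix $\cC$, $N$ and $\mu$ as in the theorem, and put $\ell=\ln N\ge1$. Group the domain points according to their vectors of labels, and discard the groups on which all concepts agree. Replace each remaining group by an interval whose length is the measure of the group. This preserves distances and does not increase the VC dimension. We may therefore assume that $\cX$ is a bounded interval and $\mu$ is Lebesgue measure.

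\subsection{Discussion and overview of the proof}

In an extremal class, the hyperplane of a point $x$ consists of the pairs of concepts that differ only at $x$, and it has smaller VC dimension than the class. In a general class, two nearby concepts that differ at $x$ also differ elsewhere. We ignore those other coordinates, and this leads to an induction over partial concepts in the sense of~\cite{AHHM21}. Section~\ref{sec:walls} sets this up.

The main step is Proposition~\ref{prop:cut}. It cuts along the walls of a random sample and colors every concept that is defined on the whole sample. Only a small fraction of the concepts is left over. In Section~\ref{sec:finish} we repeat the step at larger scales until none remain.

\subsection{Walls and robust VC dimension}\label{sec:walls}

\begin{definition}
Let $Y\subseteq\cC$, $s\ge0$ and $k\ge0$. We write $\VC_s(Y)\le k$ if there are measurable sets $E_a\subseteq\cX$ for $a\in Y$, each of measure at most $s$, for which no set of $k+1$ points is robustly shattered. Here $S$ is \emph{robustly shattered} if every labeling of $S$ equals $a|_S$ for some $a\in Y$ with $E_a\cap S=\emptyset$.
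\end{definition}

This property passes to subsets of $Y$, and $\VC_0(\cC)\le d$. Given $Y$ and the sets $E_a$, the \emph{wall of $x$ of thickness $t$} is
\[
H_x^t=\big\{a\in Y:\text{ for each }\sigma\in\{\pm1\}\text{ some }b\in Y\text{ has }\rho(a,b)\le t,\ x\notin E_b,\ b(x)=\sigma\big\}.
\]

\begin{lemma}\label{lem:wall}
If the sets $E_a$ witness $\VC_s(Y)\le k$, where $k\ge1$, and if $t\ge s$, then $\VC_{4t}(H_x^t)\le k-1$.
\end{lemma}

\begin{proof}
For $a\in H_x^t$, choose concepts $b_+$ and $b_-$ for the two values of $\sigma$, and put
\[
E'_a=E_{b_+}\cup E_{b_-}\cup\{a\ne b_+\}\cup\{a\ne b_-\}.
\]
This set has measure at most $4t$ and contains $x$. Suppose that a set $S$ of $k$ points is robustly shattered with respect to the sets $E'_a$. Then $x\notin S$. Whenever $E'_a\cap S=\emptyset$, both $b_+$ and $b_-$ agree with $a$ on $S$, and both $E_{b_+}$ and $E_{b_-}$ avoid $S\cup\{x\}$. Hence $Y$ robustly shatters $S\cup\{x\}$, a contradiction.
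\end{proof}

We prove the following statement by induction on $k$. Taking $Y=\cC$, $s=0$ and $k=d$ gives Theorem~\ref{thm:main}.

\begin{theorem}[General form of Theorem~\ref{thm:main}]\label{thm:general}
For each $k\ge0$ there is a constant $C_k>0$ such that, with $\Lambda_k=\exp(C_k\ell^{1-8^{-k}})$, every $Y\subseteq\cC$ with $\VC_s(Y)\le k$ is $(k+1,r,\Lambda_kr)$-colorable for all positive $r\ge s$.
\end{theorem}

\subsection{Cutting along sampled walls}

\begin{proposition}\label{prop:cut}
Let $k\ge1$, and assume Theorem~\ref{thm:general} for $k-1$. For each integer $m\ge1$ there is $\Gamma\ge1$ with
\begin{equation}\label{eq:gamma}
\ln\Gamma\le\frac{\ell}{m}+2\ln\ell+O\big(m^3\ln(2\Lambda_{k-1})\big)
\end{equation}
and the following property. If $\VC_s(Y)\le k$ and $r\ge s$ is positive, then some $Y'\subseteq Y$ with $|Y\setminus Y'|\le(s/r)|Y|$ is $(k+1,r,\Gamma r)$-colorable.
\end{proposition}

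The rest of this subsection proves the proposition. Fix sets $E_a$ witnessing $\VC_s(Y)\le k$.

\subsubsection{Scales and the random sample}

Put $\Theta=(20\Lambda_{k-1})^m$ and $h=(m+1)^2$, and define
\begin{gather*}
u_i=(25\Theta)^{i-1}r\quad(1\le i\le h+1),\qquad \tau=u_{h+1},\qquad W=m\Theta\tau,\qquad T=10W,\\
\lambda=\frac1{50\,T\ell N^{1/m}},\qquad R=\frac{4m+10\ell}{\lambda},\qquad\Gamma=\frac Rr.
\end{gather*}
The number $\Gamma$ does not depend on $r$ and satisfies~\eqref{eq:gamma}. Also $R\ge15\Theta\tau$.

For $t\ge r$, Lemma~\ref{lem:wall} and the induction hypothesis show that each wall $H_x^t$ is $(k,r',4\Lambda_{k-1}r')$-colorable for all $r'\ge t$. Lemma~\ref{lem:local} with $K=4\Lambda_{k-1}$ then gives the following.

\begin{claim}\label{cl:walls}
Let $r\le t\le\tau$, and let $Z$ be a finite union of sets $Z_x\subseteq H_x^t$. If each $a\in Z$ is within distance $W$ of at most $m$ of the sets $Z_x$, then $Z$ is $(k,t,\Theta t)$-colorable.
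\end{claim}

To define the local majority label, we use the weights of the exponential mechanism~\cite{MT07}. For $a,b\in Y$, $x\in\cX$ and $\sigma\in\{\pm1\}$, let
\[
w_a(b)=\frac{e^{-\rho(a,b)/T}}{\sum_{c\in Y}e^{-\rho(a,c)/T}},\qquad p_a(x,\sigma)=\sum_{b\in Y:\ b(x)=\sigma}w_a(b).
\]
If $\rho(a,a')\le W$, then $w_a(b)\ge e^{-1/5}w_{a'}(b)$ for all $b$. Hence
\begin{equation}\label{eq:stable}
p_a(x,\sigma)\ge\tfrac45\,p_{a'}(x,\sigma)\qquad\text{whenever }\rho(a,a')\le W.
\end{equation}
Call $\sigma$ \emph{dominant at $(a,x)$} if $p_a(x,\sigma)>3/4$, and let
\[
M_a=\{x:p_a(x,-a(x))\ge1/5\}.
\]
The denominator of $w_a(b)$ is at least $1$, so $\rho(a,b)\le T\ln(1/w_a(b))$. Since $w_a$ has entropy at most $\ell$,
\[
\int p_a(x,-a(x))\,d\mu(x)=\sum_bw_a(b)\rho(a,b)\le T\ell.
\]
It follows that $\mu(M_a)\le5T\ell$.

\begin{claim}\label{cl:sample}
There is a finite set $P\subseteq\cX$ such that
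\begin{enumerate}
\item[(P1)] $|P\cap M_a|\le m$ for all $a\in Y$;
\item[(P2)] if $a,b\in Y$ disagree on at most $2m$ points of $P$, then $\rho(a,b)\le R$;
\item[(P3)] $P$ meets $E_a$ for at most $(s/r)|Y|$ concepts $a\in Y$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $P$ be a Poisson process of intensity $\lambda$. The variable $|P\cap M_a|$ has mean at most $N^{-1/m}/10$, so it is at least $m$ with probability at most $(N^{-1/m}/10)^m\le1/(10N)$. Thus (P1) fails with probability at most $1/10$.

If $\rho(a,b)>R$, then $\xi=|P\cap\{a\ne b\}|$ is Poisson with mean greater than $4m+10\ell$, and
\[
\Pr[\xi\le2m]\le4^m\,\mathbb E[2^{-\xi}]\le4^me^{-2m-5\ell}\le N^{-5}.
\]
Thus (P2) fails with probability at most $N^{-3}\le1/27$.

The expected number of concepts counted in (P3) is at most $\lambda s|Y|\le s|Y|/(2r)$. By Markov's inequality, (P3) fails with probability at most $1/2$. The three failure probabilities sum to less than $1$.
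\end{proof}

Fix such a set $P$, and let $Y'=\{a\in Y:E_a\cap P=\emptyset\}$. By (P3), it remains to color $Y'$. For $a\in Y'$ and $x\in P$, put
\[
\delta_x(a)=\rho\big(a,\{b\in Y':b(x)\ne a(x)\}\big).
\]
If $\delta_x(a)\le t$, then $a\in H_x^t$. Moreover, $\delta_x(b)\le\delta_x(a)+\rho(a,b)$ for $a,b\in Y'$. This is the triangle inequality when $a(x)=b(x)$, and otherwise $\delta_x(b)\le\rho(a,b)$.

\subsubsection{Walls with no dominant label}

Let $\Sigma_*$ be the union, over $x\in P$, of the sets
\[
Z_x^*=\{a\in Y':\delta_x(a)\le\tau\text{ and no label is dominant at }(a,x)\}.
\]

\begin{claim}\label{cl:balanced}
The set $\Sigma_*$ is $(k,\tau,\Theta\tau)$-colorable.
\end{claim}

\begin{proof}
We have $Z_x^*\subseteq H_x^\tau$. Suppose that $a$ is within distance $W$ of some $a'\in Z_x^*$. Both labels satisfy $p_{a'}(x,\sigma)\ge1/4$, so both satisfy $p_a(x,\sigma)\ge1/5$ by~\eqref{eq:stable}. Hence $x\in M_a$. Now apply (P1) and Claim~\ref{cl:walls}.
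\end{proof}

\subsubsection{Walls with a dominant label}

Let $Y''=Y'\setminus\Sigma_*$. For $a\in Y''$ and $x\in P$, define the \emph{depth}
\[
z_x(a)=\begin{cases}\delta_x(a)&\text{if $-a(x)$ is dominant at $(a,x)$,}\\0&\text{otherwise.}\end{cases}
\]
It measures how far $a$ lies inside the minority side of $x$. For $u\in\{u_1,\dots,u_h\}$, define the \emph{corrected labeling} $a^u\in\{\pm1\}^P$ by
\[
a^u(x)=\begin{cases}-a(x)&\text{if $-a(x)$ is dominant at $(a,x)$ and $\delta_x(a)\le2u$,}\\a(x)&\text{otherwise.}\end{cases}
\]
If $-a(x)$ is dominant at $(a,x)$, then $x\in M_a$. By (P1), each $a$ has at most $m$ positive depths, counted with multiplicity, and $a^u$ differs from $a$ on at most $m$ points of $P$.

Depth need not vary continuously far from a wall, but it does near one.

\begin{claim}\label{cl:depth}
Let $a,b\in Y''$ and $x\in P$ satisfy $\rho(a,b)\le\tau/2$ and $\min(\delta_x(a),\delta_x(b))\le\tau/2$. Then one label $\sigma$ is dominant at both $(a,x)$ and $(b,x)$, and $|z_x(a)-z_x(b)|\le\rho(a,b)$.
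\end{claim}

\begin{proof}
Both $\delta_x(a)$ and $\delta_x(b)$ are at most $\tau$. Since $a,b\notin\Sigma_*$, each has a dominant label at $x$. If $\sigma$ is dominant at $(a,x)$, then $p_b(x,\sigma)>3/5$ by~\eqref{eq:stable}, so the dominant label at $(b,x)$ is also $\sigma$. Now $z_x(a)$ and $z_x(b)$ are the distances from $a$ and $b$ to the same nonempty set $\{c\in Y':c(x)=\sigma\}$.
\end{proof}

Call $a\in Y''$ \emph{$u$-clear} if none of its depths lies in the interval $(u,3u)$.

\begin{claim}\label{cl:constant}
Let $u\in\{u_1,\dots,u_h\}$. If $a$ and $b$ are $u$-clear and $\rho(a,b)\le u$, then $a^u=b^u$.
\end{claim}

\begin{proof}
Fix $x\in P$. If $\delta_x(a)$ and $\delta_x(b)$ both exceed $\tau/2\ge2u$, then $a(x)=b(x)$ and neither label is corrected. Otherwise Claim~\ref{cl:depth} gives a common dominant label $\sigma$. For $c\in\{a,b\}$ we have $c^u(x)=\sigma$ if and only if $z_x(c)\le2u$. The two depths avoid $(u,3u)$ and differ by at most $u$, so they lie on the same side of $2u$.
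\end{proof}

The walls pushed to depth about $4u$ form the set
\[
\Sigma(u)=\{a\in Y'':a\text{ is $u$-clear and }z_x(a)\in[3u,5u]\text{ for some }x\in P\}.
\]

\begin{claim}\label{cl:pushed}
For $u\in\{u_1,\dots,u_h\}$, the set $\Sigma(u)$ is $(k,u,5\Theta u)$-colorable.
\end{claim}

\begin{proof}
By Claim~\ref{cl:constant}, the corrected labeling is constant along $u$-chains in $\Sigma(u)$. It therefore suffices to color $Z=\{a\in\Sigma(u):a^u=Q\}$ for each $Q\in\{\pm1\}^P$ separately. This set is the union of the sets
\[
Z_x=\{a\in Z:z_x(a)\in[3u,5u]\}\subseteq H_x^{5u}\qquad(x\in P).
\]
Suppose that $a\in Z$ is within distance $W$ of some $a'\in Z_x$. Since $z_x(a')>2u$, we have $a'(x)=Q(x)$, and $-Q(x)$ is dominant at $(a',x)$. By~\eqref{eq:stable}, $p_a(x,-Q(x))>3/5$. If $a(x)=Q(x)$, this gives $x\in M_a$. If $a(x)\ne Q(x)$, then the label of $a$ at $x$ was corrected, and again $x\in M_a$.

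By (P1) and Claim~\ref{cl:walls} with $t=5u$, the set $Z$ is $(k,5u,5\Theta u)$-colorable.
\end{proof}

\subsubsection{The remaining cells}

Let $\Sigma=\Sigma(u_1)\cup\dots\cup\Sigma(u_h)\cup\Sigma_*$. Because of the clearness condition, a chain can cross depth $4u$ without meeting $\Sigma(u)$. It can do so only if another depth lies just below the one that is crossing. The next proof shows that $m$ depths are too few to keep doing this across $m$ scales.

\begin{claim}\label{cl:cells}
The endpoints of every $r$-chain in $Y'\setminus\Sigma$ are at distance at most $R$.
\end{claim}

\begin{proof}
Let $a_0$ be the first point of the chain. Divide $u_1,\dots,u_h$ into $m+1$ blocks of $m+1$ consecutive scales. Write a block in decreasing order as $v_0>v_1>\dots>v_m$, and associate with it the interval $(v_m,5v_0]$. These $m+1$ intervals are disjoint, so one of them contains no depth of $a_0$. Fix that block.

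Call $a\in Y''$ \emph{good} if, for each $j=1,\dots,m$, fewer than $j$ of its depths lie in $(4v_j,4v_0]$. The point $a_0$ is good. A good point has no depth in $(4v_1,4v_0]$, and is therefore $v_0$-clear.

We show that goodness propagates along the chain. Let $a$ and $b$ be consecutive points with $a$ good, and suppose that $b$ has at least $j$ depths in $(4v_j,4v_0]$ for some $j\in\{1,\dots,m\}$. Since $4v_0\le\tau/2$ and $\rho(a,b)\le r\le v_j$, Claim~\ref{cl:depth} places the corresponding depths of $a$ in $(3v_j,5v_0]$. None of them lies in $[3v_0,5v_0]$, because $a$ is $v_0$-clear and $a\notin\Sigma(v_0)$. Hence
\begin{equation}\label{eq:count}
a\text{ has at least $j$ depths in }(3v_j,4v_0].
\end{equation}
As $a$ is good, one of these lies in $(3v_j,4v_j]$.

On the other hand, $a$ has at most $j$ depths in $(v_j,4v_0]$. For $j<m$ this follows from goodness at $j+1$, since $4v_{j+1}\le v_j$. For $j=m$ it holds because $a$ has at most $m$ positive depths. Together with~\eqref{eq:count}, this shows that $a$ has no depth in $(v_j,3v_j]$. So $a$ is $v_j$-clear and belongs to $\Sigma(v_j)$, a contradiction.

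All points of the chain are thus good, and in particular $v_0$-clear. By Claim~\ref{cl:constant} they have the same corrected labeling at scale $v_0$. The endpoints then disagree on at most $2m$ points of $P$, and (P2) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
By Claims~\ref{cl:balanced} and~\ref{cl:pushed}, Lemma~\ref{lem:union} applies to the sets $\Sigma(u_1),\dots,\Sigma(u_h),\Sigma_*$ with $\Lambda=5\Theta$ and the scales $u_1,\dots,u_{h+1}$. Hence $\Sigma$ is $(k,r,15\Theta\tau)$-colorable. Give all of $Y'\setminus\Sigma$ one new color. By Claim~\ref{cl:cells} and the inequality $R\ge15\Theta\tau$, the set $Y'$ is $(k+1,r,R)$-colorable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:finish}

If $k=0$, any two concepts $a,b\in Y$ agree outside $E_a\cup E_b$. Then $Y$ has diameter at most $2s$, and we may take $C_0=\ln2$.

Let $k\ge1$. Fix an integer $q\ge1$, and let $\Gamma$ be given by Proposition~\ref{prop:cut} with $m=q^2$. Put
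\[
r_i=2N^{1/q}(5\Gamma)^{i-1}r\qquad(1\le i\le q).
\]
Apply the proposition to $Y$ at scale $r_1$, then to the leftover concepts at scale $r_2$, and so on. Each step multiplies the number of leftover concepts by at most $s/r_i\le1/(2N^{1/q})$. After $q$ steps fewer than one concept is left. So $Y$ is a union of $q$ sets, of which the $i$th is $(k+1,r_i,\Gamma r_i)$-colorable.

By Lemma~\ref{lem:union}, $Y$ is $(k+1,r,\Lambda r)$-colorable with $\Lambda=2N^{1/q}(5\Gamma)^q$. By~\eqref{eq:gamma},
\[
\ln\Lambda\le\frac{2\ell}{q}+2q\ln\ell+O\big(q^7\ln(2\Lambda_{k-1})\big).
\]
Write $\alpha=8^{-k}$, so that $\ln\Lambda_{k-1}=C_{k-1}\ell^{1-8\alpha}$, and take $q=\lceil\ell^\alpha\rceil$. The first and third terms are $O_k(\ell^{1-\alpha})$. So is the second, since $\alpha\le1/8$. This completes the induction. \qed

\section{Theorem~\ref{thm:learn}: Metric covering dimension and replicability}\label{sec:learn}

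\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(i) Let $\cC_0\subseteq\cC$ be a maximal set with pairwise distances greater than $r$. Every concept is within distance $r$ of $\cC_0$, and $|\cC_0|\le N(r)$ by Theorem~\ref{thm:haussler}. Put $\Lambda=\Lambda_d(N(r))=r^{-o(1)}$. Take a $(d+1,6r,6\Lambda r)$-coloring of $\cC_0$, and fix a representative in each cluster. Given a hypothesis $h$, choose a nearest $a\in\cC_0$, and let $\varphi(h)$ be the representative of the cluster of $a$.

If $\rho(h,c)\le r$, then $\rho(h,a)\le2r$, and so $\rho(a,c)\le3r$. The ball of radius $3r$ around $c$ meets at most $d+1$ clusters. Their representatives are within distance $9\Lambda r=r^{1-o(1)}$ of $c$.

(ii) Choose $r=\eps^{1+o(1)}$ so that the error in (i) is at most $\eps$. Following~\cite{BI91}, take a subset of $\cC$ of size at most $N(r/2)$ that comes within $r/2$ of every concept, and let $h$ minimize the empirical error over this subset. Some member has true error at most $r/2$. By the multiplicative Chernoff bound, $O\big((\log N(r/2)+\log(1/\delta))/r\big)$ examples suffice for the following to hold with probability at least $1-\delta$: that member has empirical error below $3r/4$, while all members with true error above $r$ have empirical error above $3r/4$. In this event $\rho(h,c)\le r$. The learner outputs $\varphi(h)$.

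(iii) Let both $U$ and the labeled sample have the size required by Theorem~\ref{thm:relative}, and suppose that its conclusion holds for $U$. Let $\varphi$ be the map of (i) for the empirical measure of $U$ and the radius $3r$. The learner finds a concept $h$ consistent with the labeled sample and outputs $\varphi(h)$.

Theorem~\ref{thm:relative}, applied to the labeled sample, gives $\rho_\mu(h,c)\le r$ with probability at least $1-\delta$. Then $\rho_U(h,c)\le3r$, so $\varphi(h)$ lies in a list of at most $d+1$ concepts determined by $U$ and $c$. These are within $r^{1-o(1)}$ of $c$ under $\rho_U$, and hence under $\rho_\mu$. Again take $r=\eps^{1+o(1)}$.
\end{proof}

\section{Theorem~\ref{thm:embed}: Embedding into extremal classes}\label{sec:embed}

We turn each color into a tree. The idea comes from Lang and Schlichenmaier~\cite{LS05}, who embed snowflakes of spaces of Nagata dimension $d$ into products of $d+1$ trees.

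\begin{proof}[Proof of Theorem~\ref{thm:embed}]
By the Sauer--Shelah lemma, $|\cC|\le(n+2)^d$. Let $\Lambda=\Lambda_d((n+2)^d)=n^{o(1)}$. For a parameter $\beta\ge200\Lambda$, put
\[
J=\lceil\log_\beta(2n)\rceil,\qquad r_j=\beta^j/(4\Lambda)\quad(0\le j\le J),
\]
and fix a $(d+1,r_j,\Lambda r_j)$-coloring for each $j$.

Fix a color. A \emph{$j$-cluster} is a cluster of this color at scale $r_j$, and a \emph{$j$-block} is the $r_j/6$-neighborhood in $\cC$ of a $j$-cluster. The $j$-blocks have diameter at most $2\Lambda r_j$ and are more than $2r_j/3$ apart.

\emph{Flattening.} For each $l$-cluster $V$, choose $a_V\in V$. Let $\theta_V\colon\cC\to[0,1]$ be a $(5/r_l)$-Lipschitz function that equals $1$ within distance $r_l/5$ of $V$ and vanishes beyond distance $2r_l/5$. These functions have disjoint supports. For $f\colon\cC\to[0,1]$, set
\[
A_lf=f+\sum_V\theta_V\cdot\big(f(a_V)-f\big).
\]
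Then $A_lf$ is constant on the $r_l/5$-neighborhood of each $l$-cluster, and $A_lf(a)$ is a convex combination of values of $f$ within distance $2\Lambda r_l$ of $a$. On the support of $\theta_V$ we have $|f(a_V)-f|\le2\Lambda r_l\Lip(f)$, so each summand has Lipschitz constant at most $(10\Lambda+1)\Lip(f)$. At most two summands are nonzero on a given pair of points. Hence $\Lip(A_lf)\le23\Lambda\Lip(f)$.

Let $g_j\colon\cC\to[0,1]$ be a $(20/r_j)$-Lipschitz function that equals $1$ within distance $r_j/20$ of the union of the $j$-clusters and vanishes beyond distance $r_j/10$. Define $f_j=A_0A_1\cdots A_{j-1}g_j$. For every $l$ we have $\sum_{l'<l}2\Lambda r_{l'}\le r_l/50$, so $A_0\cdots A_{l-1}$ averages over distances at most $r_l/50$. It follows that
\begin{itemize}
\item $f_j=1$ on the $j$-clusters and $f_j=0$ outside the $j$-blocks;
\item $f_j$ is constant on each $l$-block with $l<j$;
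\item $\Lip(f_j)\le20(23\Lambda)^J/r_j$.
\end{itemize}

\emph{The trees.} Let $\cL$ be the finite family of nonempty sets of the form $\{a\in B:f_j(a)>t\}$, where $0\le j\le J$, $B$ is a $j$-block and $0<t<1$. Each pair $(j,B)$ contributes the weight $r_j\,dt$ to the set with parameter $t$.

Any two members of $\cL$ are nested or disjoint. This is clear when they have the same index $j$. Suppose that $l<j$ and that an $l$-block meets $\{a\in B:f_j(a)>t\}$. Then $f_j>t$ on the whole $l$-block, so it is covered by $j$-blocks. It is too small to meet two of them, and so it lies inside the set.

On the domain $\cL$, consider the concepts whose positive sets are $\emptyset$ and $\{S'\in\cL:S'\supseteq S\}$ for $S\in\cL$. No pair is shattered: two members of a positive set are nested, and a positive set containing the smaller contains the larger. Each $S$ is shattered by the concepts $\{S':S'\supseteq S\}$ and $\{S':S'\supsetneq S\}$, which agree elsewhere. This class is therefore extremal of VC dimension at most $1$. It contains $\{S\in\cL:a\in S\}$ for each $a\in\cC$.

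Let $\cE$ be the product of these classes over the $d+1$ colors, on the disjoint union of their domains. It is extremal of VC dimension at most $d+1$. Let $\nu$ be given by the weights, and let $F(a)$ record which sets contain $a$.

\emph{Distortion.} Fix distinct $a,b\in\cC$. For a given color and index $j$, the sets containing exactly one of $a,b$ have total weight $r_j|f_j(a)-f_j(b)|$, unless $a$ and $b$ lie in different $j$-blocks. In that case the weight is at most $2r_j\le3\rho(a,b)$. Thus
\[
\rho_\nu(F(a),F(b))\le20(d+1)(J+1)(23\Lambda)^J\rho(a,b).
\]
Since $1\le\rho(a,b)\le n$, some $j\le J$ satisfies $2\Lambda r_j<\rho(a,b)\le2\Lambda\beta r_j$. For the color of $a$ at scale $r_j$, we have $f_j(a)=1$, and $b$ lies outside the block of $a$. Thus
\[
\rho_\nu(F(a),F(b))\ge r_j\ge\rho(a,b)/(2\Lambda\beta).
\]
Take $\ln\beta=\ln(200\Lambda)+\sqrt{\ln(2n)\ln(23\Lambda)}$. Then $\beta$ and $(J+1)(23\Lambda)^J$ are both $n^{o(1)}$, and rescaling $\nu$ finishes the proof.
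\end{proof}

\section{Theorem~\ref{thm:lower}: Lower bounds}\label{sec:lower}

\subsection{From learners to roundings}

As in~\cite{CMY23,DPVV23}, we label each concept by a likely output of the learner.

\begin{lemma}\label{lem:rounding}
Suppose that $\cC$ has an $(\eps,\frac1{2L+2},L)$-learner under $\mu$ with $n\ge1$ examples. Then there is a map $\psi$ from $\cC$ to hypotheses with $\rho(\psi(c),c)\le\eps$ that takes at most $L$ values on each ball of radius $1/(5L^2n)$.
\end{lemma}

\begin{proof}
Let $\psi(c)$ be the most likely member of the list of $c$. It is output with probability at least $\frac{2L+1}{2L(L+1)}$. The samples labeled by $c$ and by $c'$ have total variation distance at most $n\rho(c,c')$. If $\psi$ took $L+1$ values on the ball around $c$, these outputs would have total probability at least
\[
1+\frac1{2L}-\frac{L+1}{5L^2}>1
\]
when the target is $c$.
\end{proof}

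\begin{remark}\label{rem:grid}
Consider the product of $k$ threshold classes, each on $K$ points of mass $\omega$, with any remaining mass on a point of constant label. This class has VC dimension $k$ and is isometric to $\{0,\dots,K\}^k$ with the distance $\omega\|\cdot\|_1$. If $\eps<K\omega/2$, no value of $\psi$ occurs on opposite faces. By Theorem~\ref{thm:lebesgue}, $\psi$ takes $k+1$ values on a ball of radius $k\omega$. So lists of size $k$ require $\Omega_k(1/\omega)$ examples.

Take $k=d$ and $\omega=1/(dK)$, and let $K$ grow. For $\eps<1/(2d)$, no sample bound depending only on $d,\eps,\delta$ can give lists of size $d$.

Next take $k=d+1$, $\omega=K^{-(d+1)/d}$ and $\eps=K\omega/3$, with $K$ large. This class has packing numbers $O_d(r^{-d})$ at every scale $r\le1$, just as a class of VC dimension $d$ does. Yet lists of size $d+1$ require $\Omega_d(\eps^{-(d+1)})$ examples. Thus Theorem~\ref{thm:learn} does not follow from packing numbers.
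\end{remark}

\subsection{An extremal class of paths}

The obstruction is the one behind Linial's lower bound for distributed coloring~\cite{Lin92}. Pelant and R\"odl~\cite{PR92} used a related Ramsey argument for uniform covers. We use large girth to keep the VC dimension equal to two.

For $i\ge2$, let $\chi_i$ be the result of applying $x\mapsto2^x$ to $i^3$ a total of $2i$ times. By Theorem~\ref{thm:erdos} there is a graph $G_i$ with girth greater than $2i$ and chromatic number greater than $\chi_i$, whose number of edges $e_i$ satisfies $\log^*e_i=O(i)$. Orient $G_i$ acyclically. Identifying concepts with their positive sets, let $\cE_i$ consist of the edge sets of directed paths with at most $i$ edges, including the empty set. Put $\cE=\bigcup_i\cE_i$, on the disjoint union of the edge sets.

\begin{lemma}
The class $\cE$ is extremal and has VC dimension $2$.
\end{lemma}

\begin{proof}
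A nonempty shattered set lies on a path in some $\cE_i$. The union of two paths in $\cE_i$ is a forest, so their intersection is connected. Given three edges on a path in $\cE_i$, every concept containing the outer two therefore contains the middle one. So no triple is shattered.

If $e$ and $f$ lie on a path in $\cE_i$, and $I$ is the set of edges strictly between them, then $I$, $I\cup\{e\}$, $I\cup\{f\}$ and $I\cup\{e,f\}$ are concepts that agree outside $\{e,f\}$. Such pairs exist because $G_i$ is not bipartite. A single edge $e$ is shattered by $\emptyset$ and $\{e\}$.
\end{proof}

\begin{lemma}\label{lem:paths}
Let $L\le i$, and let $\psi$ be a map on $\cE_i$ that takes at most $L$ values on each Hamming ball of radius $2L$. Then $\psi$ takes the same value on two concepts at Hamming distance $2i$.
\end{lemma}

\begin{proof}
For a directed path in $G_i$, let $W_0,W_1,\dots$ be its consecutive subpaths with $i$ edges. If the path has $i+L$ edges, then $W_0,\dots,W_L$ lie in a ball of radius $2L$. Hence $\psi(W_a)=\psi(W_b)$ for some $0\le a<b\le L$. Color the path by such a pair $(a,b)$. This uses at most $i^2$ colors.

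Let $D_j$ be the acyclic digraph whose vertices are the directed paths of $G_i$ with $j$ edges, and whose arcs are those with $j+1$ edges. Then $D_0=G_i$, and $\chi(D_j)\le2^{\chi(D_{j+1})}$ by the argument of~\cite{HE72}: given a proper coloring of $D_{j+1}$, color each vertex of $D_j$ by the set of colors of its incoming arcs. By the choice of $\chi_i$, we get $\chi(D_{i+L})>i^3$.

It follows that $D_{i+L}$ contains a monochromatic directed path with $i$ arcs. Otherwise, pairing the color of each vertex with the length of a longest monochromatic directed path ending there would give a proper coloring with at most $i^3$ colors.

We obtain a directed path in $G_i$ and a pair $a<b$ with $\psi(W_{a+j})=\psi(W_{b+j})$ for all $0\le j\le i$. Put $p=b-a$ and $q=\lfloor i/p\rfloor+1$. Then
\[
\psi(W_a)=\psi(W_{a+p})=\dots=\psi(W_{a+qp}).
\]
Since $qp>i$ and $G_i$ is acyclic, $W_a$ and $W_{a+qp}$ share no edge.
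\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Give each edge of $G_i$ the mass $\omega_i=2^{1-i}/e_i$. Let $i\ge\max(L,2)$ and $\eps=i\omega_i/2$. Then $\log^*(1/\eps)=O(i)$, and $\eps\to0$ as $i\to\infty$. Given a learner with $n$ examples, let $\psi$ be as in Lemma~\ref{lem:rounding}. Concepts with the same value of $\psi$ are at distance at most $2\eps<2i\omega_i$. By Lemma~\ref{lem:paths}, we must have $1/(5L^2n)<2L\omega_i$. Hence
\[
n>\frac{i}{20L^3\eps}=\Omega\!\left(\frac{\log^*(1/\eps)}{L^3\eps}\right).
\]

(ii) Suppose that $\cE_i$ is $(L,4L,D)$-colorable under the Hamming distance, where $i\ge L$. Applying Lemma~\ref{lem:paths} to the map that sends a concept to its cluster gives $D\ge2i=\Omega(\log^*|\cE_i|)$. So for no $L$ does a single $D$ work for all of $\cE$.
\end{proof}

\end{document}
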